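# When One Batch Is Enough: Stable Codes and the Price of Dependent I/O in SSD-Resident Vector Search

Claude

*Autonomous unpublished manuscript*

## Abstract

SSD-resident vector indexes follow two designs. Graph indexes choose each read after seeing earlier pages. Indexes such as RaBitQ-SSD select candidates from short codes in DRAM and then fetch them. We compare these designs in the cell-probe model, where memory and pages may hold arbitrary functions of the dataset and computation is free.

Our main result concerns exact top-$k$ search with Gaussian queries that are independent of the data. Consider any index that reads $t$ of its $S$ pages per query, where $t\log S$ is below the dimension by a polylogarithmic factor. We show that it can be replaced by a DRAM code and **a single batch of raw-vector reads**. On **every dataset**, the replacement loses at most $\delta$ in recall and uses $\delta$ more DRAM bits per dimension. Its read volume exceeds the original volume plus $k$ vectors by a factor polynomial in $1/\delta$, the coordinate precision and the logarithm of the dataset size.

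For queries that depend on the data, the conclusion can fail. On a synthetic family that greedy graph search solves with $N^{o(1)}$ reads, in dimension polynomial in $N$, we determine the exact read exponent for every constant number of rounds and every constant DRAM rate, within the same range of $t$. Both results follow from one simulation theorem.

## 1 Introduction

When a vector collection exceeds DRAM, an index keeps a summary in memory and reads the rest from SSD. DiskANN [3] uses the summary to guide a graph traversal, so its reads depend on one another. PipeANN [4] hides part of the resulting latency by speculation. RaBitQ-SSD [1] avoids the traversal. It holds a prefix of each RaBitQ code [2] in memory, often less than one bit per dimension, and fetches only the vectors that this prefix cannot exclude.

Xu et al. [1] identify the dependence between reads as the structural weakness of graphs, and their experiments favor their own design. Experiments leave open what is lost by giving up dependent reads. A future index might store longer edges, replicated lists, lookup tables or linear combinations of vectors, and read far less.

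In this paper, we compare selection from DRAM followed by re-ranking against all such indexes at once. The comparison covers indexes that read fewer than about $D/\mathrm{polylog}$ pages, where $D$ is the dimension. Communication-based lower bounds for static data structures share this limit.

We make the following contributions.

- **A simulation theorem (§3, §4.1).** Suppose the query is Gaussian noise plus a sparse combination of data vectors. For any data distribution, an index can be simulated by an algorithm that sees a quantized dataset and probes individual coefficients of that combination. The number of rounds is preserved.
- **One batch suffices for Gaussian queries (§4.3).** For Gaussian queries independent of the data, one batch of raw vectors matches the recall of any index on every dataset, with polylogarithmic overhead in reads. No assumption is made on how the data are distributed.
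- **An exact price for removing dependence (§5).** On a planted family whose answer lies at the end of a walk, $r$ rounds and $\theta$ DRAM bits per dimension reach recall $1-o(1)$ at read exponent exactly
$$\min\{4^{-\theta},\ (C\,4^{-\theta}-1)/r\}.$$
Here $C>4^\theta$ measures the length of the walk.

The results are information-theoretic. The code that replaces an index is chosen jointly for the dataset, we give no efficient way to compute it, and the polylogarithmic factors have large exponents. They support the architecture of [1], but do not show that its particular code is optimal.

## 2 Preliminaries

### 2.1 Indexes and Shortlist Indexes

A dataset is a sequence $x_1,\dots,x_N\in\mathbb R^D$. A **$(\theta,S,w,t,r)$-index** maps it to a DRAM string of $\theta ND$ bits and to $S\ge3$ pages of $w\ge D$ bits each. The map is arbitrary.

The search algorithm sees the query $q$ and the DRAM string. It reads at most $t$ pages in $r\le t$ rounds. The addresses in each round may depend on everything read in earlier rounds. Construction and search may share public randomness.

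For top-$k$ search, the algorithm outputs at most $k$ row numbers. Its *recall* is the expected fraction of the true top $k$ that it outputs.

A **shortlist index** stores only the raw vectors on SSD, once each. It computes a list of rows from $q$ and DRAM, reads them in one batch, and returns the best $k$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $g$ for a standard Gaussian vector in $\mathbb R^D$. We use Gaussian concentration: an $L$-Lipschitz function of $g$ differs from its median by more than $a$ with probability at most $2e^{-a^2/(2L^2)}$.

### 2.2 Planted Queries and Two Obstacles

Let $(\Omega,\pi)$ be a finite probability space in which every point has positive mass. A sample $\omega$ determines the contents of a deterministic index. It also determines a matrix $Y$ with rows $y_1,\dots,y_N$ in the unit ball. These rows will be data vectors or normalized residuals.

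For $s\in\mathbb R^N$, let $P_s$ be the law of $(\omega,q)$ when
$$q=g+\sum_i s_iy_i ,$$
with $g$ independent of $\omega$. Under $P_0$, the query is independent of the data. Call $s$ **$b$-sparse** if it has at most $b$ nonzero entries and $\|s\|_1\le b$. For such $s$ and any event $E$, Cauchy–Schwarz gives
$$P_s(E)^2\le e^{b^2}P_0(E),\qquad P_0(E)^2\le e^{b^2}P_s(E).\tag{1}$$

One would like to argue that a page is worth about $w/D$ vectors. There are two obstacles.

**Problem 1: one page can unlock many vectors.** If DRAM stores the bitwise XOR of $x_1$ with many other vectors, reading $x_1$ reveals all of them.

**Problem 2: a page need not describe vectors individually.** It may hold edges, hashes or precomputed answers. We need a measure of its value that ignores its format.

Stable codes resolve both problems.

## 3 Stable Codes

### 3.1 The Peeling Design

For nonempty $B\subseteq\Omega$, put $m(B)=\mathbb E[Y\mid B]$ and $H(B)=\ln(1/\pi(B))$. Call $B$ **$\kappa$-stable** if every nonempty $B'\subseteq B$ satisfies
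$$|m(B')-m(B)|^2\le\kappa\,\bigl(H(B')-H(B)+1\bigr).$$
Inside a stable set, a few additional bits can move the reconstruction $m(B)$ only slightly.

Let $Z=\langle V,Y-m(B)\rangle$ for a nonzero matrix $V$. Applying the definition to $\{Z\ge a\}$, for $a\ge0$, and integrating gives
$$\Pr_B(Z\ge a)\le e^{1-a^2/(\kappa|V|^2)},\qquad \mathbb E_Be^{Z^2/(2\kappa|V|^2)}\le8,\qquad \ln\mathbb E_Be^Z\le\frac{\kappa|V|^2}2+3.\tag{2}$$

To **peel** a set with center matrix $M$ and parameter $\kappa$, repeatedly remove from the current remainder a nonempty subset $B$ that maximizes
$$\Phi(B)=|m(B)-M|^2-\kappa H(B).$$
The remainders are nested. Hence the pieces removed from remainders of mass at most $a$ have total mass at most $a$.

**Lemma 3.1 (Peeling).** *Every piece $B$ is $\kappa$-stable, and every nonempty $B'\subseteq B$ satisfies*
$$|m(B')-M|^2\ge|m(B)-M|^2+|m(B')-m(B)|^2-\kappa.\tag{3}$$

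### 3.2 A Likelihood from the Reconstruction

Let $u=\sum_is_iy_i$ and $\bar u=\mathbb E_Bu$. Define two functions of $q$:
$$L_A(s)=\mathbb E_A\,e^{\langle q,u\rangle-|u|^2/2},\qquad G_B(s)=\langle q,\bar u\rangle-|\bar u|^2/2 .$$
The first is the likelihood ratio of $P_s$ to $P_0$ for an observer who knows $q$ and that $\omega\in A$. The second is the log-likelihood obtained by treating the reconstruction as exact.

In the next two lemmas, $b$ exceeds an absolute constant, $\Lambda=b^4$, $D\ge b^{70}$, and $q$ is standard Gaussian.

**Lemma 3.2 (Likelihood).** *Let $B$ be $(2\Lambda/D)$-stable, let $A\subseteq B$ have $\pi(A\mid B)\ge e^{-\Lambda}$, and let $\|s\|_1\le\Lambda^2$. Then*
$$\Pr_q\bigl\{|\ln L_A(s)-G_B(s)|>1/\Lambda\bigr\}\le e^{-D/\Lambda^{13}}.$$

**Lemma 3.3 (Tails).** *Let $B$ be $(\Lambda/D)$-stable. Suppose that $|y_i|^2\ge1-2/b$ on $B$, and that $\sigma^2:=1-|\mathbb E_By_i|^2\ge1/16$. Put $\xi=y_i-\mathbb E_By_i$. Except with probability $e^{-b}$ over $q$,*
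$$\Pr_B\{\langle q,\xi\rangle\ge\sigma\zeta\}\ge c_1e^{-\zeta^2/2}/\sqrt b\qquad\text{for all }0\le\zeta\le\sqrt b/4,$$
*where $c_1>0$ is an absolute constant.*

The proofs are given in Appendix A.

## 4 Simulating the Search Pipeline

### 4.1 Overview

**Theorem 4.1 (Simulation).** *In the setting of §2.2, consider a deterministic $(\theta,S,w,t,r)$-index. Let $b\ge\ln(ND)$ exceed an absolute constant, and assume $b^{70}\,t\ln S\le D$.*

*There is a code $c=c(\omega)$ with at most $2^{(\theta+1/b)ND}$ values that determines the DRAM string. Its cells are $(b^4/D)$-stable, apart from cells of total mass at most $e^{-b}$. There is also a randomized simulator that receives $(c,q)$ and probes at most $b^{40}tw/D$ entries of $s$ in $r$ rounds.*

*Put $\hat y_i=\mathbb E[y_i\mid c]$. For every $b$-sparse $s$, the following hold outside a set of pairs $(c,q)$ whose probability is at most $e^{-b}$ under both $P_0$ and $P_s$.*

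*(a) Given $(c,q)$, the simulator's output is within total variation distance $1/b$ of the index's output under $P_s$.*

*(b) The density of $q$ given $c$ under $P_s$ is within a factor $e^{\pm1/b}$ of the density of $g+\sum_is_i\hat y_i$.*

The code and the simulator do not depend on $s$. We describe them next and prove the theorem in Appendix B.

### 4.2 The Simulator

Put $\Lambda=b^4$, $\kappa=\Lambda/D$ and $\varepsilon=\Lambda^{-3}$.

**Storage.** Split $\Omega$ by DRAM string, and peel each class with center $0$ and parameter $\kappa$. Let $B_0$ be the piece containing $\omega$. The code names $B_0$ if
$$H(B_0)\le\theta ND\ln2+\Lambda+ND/\Lambda.\tag{4}$$
Otherwise it consists of the DRAM string and an overflow flag. The number of code values is then within the stated bound.

**Searching.** The addresses of round $j$ are determined by $q$ and $B_{j-1}$. Split $B_{j-1}$ by the contents of these pages, and peel each class with center $m(B_0)$ and parameter $2\kappa$. Let $B_j$ be the piece containing $\omega$.

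Write $\mathcal F_j=(q,B_0,\dots,B_j)$, $m_j=m(B_j)$, $L_j=L_{B_j}$ and $G_j=G_{B_j}$. For fixed $q$, the pieces form nested partitions. So under $P_0$, the law of $\omega$ given $\mathcal F_j$ is $\pi(\cdot\mid B_j)$, and $L_j(s)$ is the density of $P_s$ with respect to $P_0$ on $\mathcal F_j$.

**Marking.** Row $i$ *moves* in round $j$ if this is the first round with $|m_{j,i}-m_{0,i}|>\varepsilon$. The first $T_0=\lceil16\Lambda^7tw/D\rceil$ rows to move are *marked*, with ties broken by row number. Define
$$p_{j,i}=P_0(i\text{ is marked in round }j\mid\mathcal F_{j-1}),\qquad K_j=\Bigl\{i:\sum_{j'\le j}p_{j',i}>1/\Lambda\Bigr\}.$$

**Probing ahead.** In round $j$, the simulator probes $s$ on $K_j\setminus K_{j-1}$. It then samples $B_j$ from $P_{s|K_j}(\cdot\mid\mathcal F_{j-1})$, where $s|K$ is $s$ with all entries outside $K$ set to zero. At the end it returns the index's output on the sampled history. On overflow, or if it would exceed its probe budget, it stops with empty output.

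Thus a row is usually probed before the simulated pages say anything substantial about it.

### 4.3 One Batch for Gaussian Queries

A *$P$-bit dataset* consists of $N$ distinct integer vectors with coordinates of absolute value at most $2^P$. Fix an integer vector $\mu$ and an invertible integer matrix $M$, with entries obeying the same bound. Queries are $q=\mu+Mg$, independent of the dataset. Vectors are ranked by Euclidean distance or by inner product.

**Theorem 4.2 (One batch).** *There is an absolute constant $c_0$ with the following property. Let $P\ge1$, $0<\delta\le1/2$ and*
$$F=\bigl((P+\ln(ND))/\delta\bigr)^{c_0}.$$
*For every $(\theta,S,w,t,r)$-index for top-$k$ search with $F\,t\ln S\le D$, there is a randomized shortlist index that*

1. *uses at most $\theta+\delta$ DRAM bits per dimension;*
2. *reads at most $F\,(tw/D+k)$ vectors, in one batch;*
3. *has, on every $P$-bit dataset, recall for these queries at least that of the given index minus $\delta$.*

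The proof is given in Appendix C.

The new read bound does not depend on $r$ or $S$. Within the stated range, edges, replication, coded pages and adaptivity together save at most the factor $F$ over raw vectors and a slightly larger DRAM code.

## 5 The Price of Dependent Reads

We now let the query depend on the data.

**Graph.** Let $\ell\to\infty$. Choose a prime $R$ with $\ell^6\le\ln R\le2\ell^6$, and put $N=R^\ell$. The vertices are $\mathbb F_R^\ell$, and the edges are
$$v\to v+(a,a^2,\dots,a^\ell),\qquad a\in\mathbb F_R.$$
This graph is public.

**Data.** Let $D=\lceil N^\alpha\rceil$ for a constant $\alpha>0$. Each vertex $v$ has an independent uniform unit vector, rounded to a fixed $1/D$-net of the sphere. Call it $x_v$. Pages have $w=\Theta(D\log D)$ bits, enough for one vector.

**Queries.** Fix an integer $C\ge2$ and put $h=C\ell$. Take a random walk $v_0=0,v_1,\dots,v_h$, independent of the data, and set
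$$q=g+\sum_{n=1}^h\lambda_nx_{v_n},\qquad \lambda_n=\sqrt{2\ln R}+n\ell\ \ (n<h),\qquad\lambda_h=\sqrt{2\ln N}+\ell .$$
The task is exact top-1 search. With probability $1-o(1)$, the answer is $v_h$, and greedy search from $0$ follows the walk (Appendix D.1). Greedy search uses no DRAM and reads $N^{o(1)}$ pages in $O((\log N)^{1/7})$ rounds.

**Theorem 5.1 (Rounds, reads and DRAM).** *Fix constants $\theta>0$, $r\ge1$ and $0<\tau<\alpha$. Put $\beta=4^{-\theta}$, assume $C\beta>1$, and let*
$$\tau_r=\min\{\beta,\ (C\beta-1)/r\}.$$
*On the family above, consider indexes with $\theta$ DRAM bits per dimension, polynomially many pages, and at most $N^\tau$ reads in $r$ rounds.*

*(a) If $\tau>\tau_r$, some index with only raw vectors on SSD has recall $1-o(1)$.*

*(b) If $\tau<\tau_r$, every index has recall at most*
$$\frac{1-\beta}{\min\{1-\tau,\ (C-1)\beta-r\tau\}}+o(1),$$
*which is bounded away from $1$.*

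The proof is given in Appendix D.

The two terms of $\tau_r$ correspond to two designs. The first ignores the graph and re-ranks a shortlist. The second uses the DRAM codes to speculate along the graph, many hops per round. On this family, no index has a smaller exponent than the better of the two.

For example, take $\alpha=1$, $C=4$ and half a bit per dimension. Then one or two rounds need $N^{1/2\pm o(1)}$ reads, and $r\ge2$ rounds need $N^{1/r\pm o(1)}$.

## 6 Related Work

**Limits of search methods.** Lower bounds are known for classes of graph algorithms [5, 6, 7] and for list-of-points structures [8]. McCauley [9] beats the latter by adaptive function inversion, which shows that restricting the class of indexes can change the answer.

Unrestricted bounds commonly view addresses as messages from the query to the storage [10, 11], as we do. Liu, Pan and Yin [12] obtain a tight $(\log D)^{1/r}$ trade-off for approximate Hamming search with a constant number of rounds. Our walk is a geometric form of pointer chasing [13]. These results bound the cost on hard instances. To our knowledge, no earlier result matches an arbitrary nearest-neighbor index, dataset by dataset, with one batch of raw vectors.

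**Search from compressed data.** Indyk and Wagner [14] bound the memory needed for approximate search without reading the data. Tuncel [15] determines the trade-off between storage and identification capacity for i.i.d. records. The factor $4^{-\theta}$ in Theorem 5.1 is the classical Gaussian distortion-rate function.

**Techniques.** Repairing a set after each message follows the density-restoring partitions of Göös, Pitassi and Watson [16]. Eldan [17] decomposes measures at small entropy cost with control of covariance. Wang [18] uses a decomposition into flats and subgaussian components for a communication bound. Our objective $\Phi$ resembles that of entropy-constrained quantization [19].

Lemma 3.2 is a likelihood version of the principle that most projections are nearly Gaussian [20], related to its use for Gap-Hamming [21]. The sampled threshold in Appendix C is the selection idea of Floyd and Rivest [22].

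## 7 Conclusion

For Gaussian queries independent of the data, and read budgets below the dimension by the stated factors, a DRAM code and one batch of raw vectors match every index on every dataset up to polylogarithmic overhead. Queries that depend on the data can make dependent reads polynomially valuable, and we determined that value exactly on one family. Efficient encoders, broader query distributions and read budgets above $D$ remain open.

## A Analysis of Stable Codes

### A.1 Proof of Lemma 3.1

A piece $B$ maximizes $\Phi$ among its own nonempty subsets. Singletons are trivial. Otherwise, put $m=m(B)$ and let $\omega\in B$ have conditional mass $a<1$.

Removing $\omega$ changes the mean by $-\frac a{1-a}(Y(\omega)-m)$. It raises $H$ by $\ln\frac1{1-a}\le\frac a{1-a}$. Since $\Phi$ cannot increase,
$$\langle m-M,\ Y(\omega)-m\rangle\ge-\kappa/2 .$$
Averaging over $B'$ and expanding $|m(B')-M|^2$ gives (3). Combining (3) with $\Phi(B')\le\Phi(B)$ gives stability. ∎

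### A.2 Proof of Lemma 3.2

*A Lipschitz bound.* The function
$$f(q)=\ln L_A(s)-G_B(s)=\ln\mathbb E_A\exp\bigl(\langle q,u-\bar u\rangle+(|\bar u|^2-|u|^2)/2\bigr)$$
is convex, and $|u|,|\bar u|\le\Lambda^2$. Apply (2) with $V=sq^\top$. For $|q|\le4\sqrt D$,
$$f(q)\le\Lambda+\Lambda^4/2+\Lambda^5|q|^2/D+3\le17\Lambda^5 .$$
Also $f(0)\ge-\Lambda^4/2$, so $f(q)\ge2f(0)-f(-q)\ge-18\Lambda^5$ on this ball. By convexity, $f$ is $(18\Lambda^5/\sqrt D)$-Lipschitz on the ball of radius $2\sqrt D$.

*Concentration.* Extend $f$ from the smaller ball to $\mathbb R^D$ with the same Lipschitz constant. Since $\Pr(|q|>2\sqrt D)\le e^{-D/2}$, Gaussian concentration gives a number $a$ such that
$$|f-a|\le1/(3\Lambda)$$
outside a set of probability at most $\eta=e^{-D/\Lambda^{13}}$.

*Centering.* Both $L_A(s)$ and $e^{G_B(s)}$ are probability densities with respect to the standard Gaussian, with second moments at most $e^{\Lambda^4}$. Each gives the exceptional set mass at most $(\eta e^{\Lambda^4})^{1/2}\le e^{-\Lambda}$. Elsewhere their ratio is $e^{a\pm1/(3\Lambda)}$. Hence $|a|\le1/(3\Lambda)+2e^{-\Lambda}$, which proves the lemma. ∎

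### A.3 Proof of Lemma 3.3

Put $\kappa=\Lambda/D$, fix $0\le\zeta\le\sqrt b$, and define
$$f(z)=e^{-b^2(\sigma\zeta+1/b-z)_+},\qquad T(q)=\mathbb E_Bf(\langle q,\xi\rangle).$$
Then $\Pr_B(\langle q,\xi\rangle\ge\sigma\zeta)\ge T(q)-e^{-b}$.

*The mean.* Write $\hat y=\mathbb E_By_i$. We have
$$|\xi|^2=|y_i|^2-|\hat y|^2-2\langle\hat y,\xi\rangle.\tag{5}$$
By (2), this is at least $\sigma^2-4/b$ with probability at least $1/2$. For fixed $\xi$, the variable $\langle q,\xi\rangle$ is $N(0,|\xi|^2)$. The standard Gaussian tail lower bound therefore gives
$$\mathbb E_qT\ge p:=c_2\,e^{-\zeta^2/2}/\sqrt b$$
for an absolute constant $c_2>0$.

*Concentration.* Reweight $B$ by $f/T$, which is at most $1/T$. By Jensen's inequality and (2), the reweighted mean of $|\langle v,\xi\rangle|$ is at most $\sqrt{2\kappa\ln(8/T)}$ for every unit vector $v$. Since $|f'|\le b^2f$, the function $\psi=\sqrt{\ln(8/T)}$ has Lipschitz constant at most $b^2\sqrt\kappa\le b^{-31}$.

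Thus $\psi$ is within $1/b$ of its median $\psi_0$, except with probability $e^{-2b}$. The bound on the mean forces $8e^{-(\psi_0-1/b)^2}\ge p/2$, and so $\psi_0\le\sqrt b$. Outside the exceptional set,
$$T\ge8e^{-(\psi_0+1/b)^2}\ge p/4 .$$
Take a union bound over the multiples $\zeta$ of $1/b$. Rounding any other $\zeta$ upward loses only a constant factor. ∎

## B Proof of Theorem 4.1

Fix a $b$-sparse $s$ with support $I$. In B.1 and B.2, probabilities are under $P_0$ unless stated otherwise.

### B.1 The Number of Probes

*Overflow.* There are at most $2^{\theta ND}$ DRAM classes. Except with probability $e^{-\Lambda}$, the piece $B_0$ is removed from a remainder $Z$ with $H(Z)\le\theta ND\ln2+\Lambda$. Since $\Phi(B_0)\ge\Phi(Z)$ and $|m_0|^2\le N$, we get $H(B_0)\le H(Z)+N/\kappa$. This is (4).

*Total movement.* Now let $\Phi$ have center $m_0$ and parameter $2\kappa$, and suppose round $j$ reads $t_j$ pages. Except with probability $e^{-\Lambda}$, the piece $B_j$ is removed from a remainder $Z$ with
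$$H(Z)\le H(B_{j-1})+t_jw+\Lambda.$$
We also have $|m(Z)-m_0|^2\ge|m_{j-1}-m_0|^2-2\kappa$. This is trivial for $j=1$, and follows from (3) otherwise. Therefore
$$\Phi(B_j)\ge\Phi(Z)\ge\Phi(B_{j-1})-2\kappa(t_jw+\Lambda+1).$$
Put $E=|m_r-m_0|^2$ and $\Delta H=H(B_r)-H(B_0)$. Summing over rounds gives
$$E-2\kappa\Delta H\ge-2\kappa\bigl(tw+r(\Lambda+1)\bigr).$$
Stability of $B_0$ gives $2\kappa\Delta H\ge2E-2\kappa$. Together these imply
$$E\le2\kappa\bigl(tw+r(\Lambda+1)+1\bigr)\le4\Lambda tw/D.\tag{6}$$

*Moving rows.* Suppose row $i$ moves in round $j$, in the unit direction $v$. Given $\mathcal F_j$, the event $\langle v,m_{r,i}-m_{j,i}\rangle<-\varepsilon/2$ is a union of final pieces. If it is nonempty, its mean differs from $m_j$ by more than $\varepsilon/2$. By stability of $B_j$, its conditional probability is at most $e^{1-\varepsilon^2/(8\kappa)}\le e^{-\Lambda}$.

Outside these events, every moving row contributes at least $\varepsilon^2/4$ to $E$. By (6), at most $T_0$ rows move, so all of them are marked.

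*Probes.* Let $Z_j$ be the number of rows marked in round $j$, divided by $T_0$. Then $\sum_jZ_j\le1$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process
$$\exp\sum_{j'\le j}\bigl(\tfrac12\mathbb E[Z_{j'}\mid\mathcal F_{j'-1}]-Z_{j'}\bigr)$$
is a supermartingale. Except with probability $e^{-\Lambda}$, it follows that $\sum_{j,i}p_{j,i}\le(2\Lambda+2)T_0$. Then
$$|K_r|\le\Lambda(2\Lambda+2)T_0\le b^{40}tw/D.$$

### B.2 A Good Event

Let $\mathcal G$ be the event that the following hold for all $j$ and all $i,i'\in I$. Here $e_i$ is a standard basis vector.

1. There is no overflow, every moving row is marked, and $|K_r|$ is within budget.
2. $|\ln L_j(s')-G_j(s')|\le1/\Lambda$ whenever $s'$ is a restriction of $s$ or equals $\pm\Lambda^2e_i$.
3. If $i$ is marked in round $j$, then $P_s(i\text{ is marked in round }j\mid\mathcal F_{j-1})\le2p_{j,i}$.
4. $L_j(\pm\Lambda^2e_i)\le e^\Lambda L_0(\pm\Lambda^2e_i)$.
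5. $|\langle m_{0,i},\,m_{j,i'}-m_{0,i'}\rangle|\le\varepsilon$.

Item 1 was treated in B.1.

For item 2, fix $\omega$. The pieces containing $\omega$ depend on $q$ only through the addresses and round boundaries. There are at most $(S+2)^{2t}\le S^{4t}$ such histories. Apply Lemma 3.2 to each history and each of at most $2^b+2b$ vectors $s'$. Since $D/\Lambda^{13}\ge b^{18}t\ln S$, the total failure probability is at most $e^{-\Lambda}$.

For item 3, the probability that $i$ is marked in a round with $p_{j,i}<e^{-\Lambda}$ is at most $re^{-\Lambda}$. In any other round, let $A\subseteq B_{j-1}$ be the set on which $i$ is marked. This set is also determined by $\omega$ and the address history. Lemma 3.2 and the same union bound show that the conditional probability in item 3 is
$$p_{j,i}\,L_A(s)/L_{j-1}(s)\le p_{j,i}\,e^{2/\Lambda}.$$

Item 4 follows from Markov's inequality, because $L_j/L_0$ has mean one. For item 5, a violation of either sign is a union of pieces whose mean differs from $m_0$ by more than $\varepsilon$. Stability of $B_0$ bounds its probability by $e^{1-\varepsilon^2/\kappa}$.

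Since $r\le D$ and $b\ge\ln(ND)$, these bounds sum to $P_0(\mathcal G^c)\le e^{-\Lambda/2}$. By (1), $P_s(\mathcal G^c)\le e^{-\Lambda/5}$.

Call $(c,q)$ *exceptional* if $P_s(\mathcal G^c\mid c,q)>1/\Lambda$. By Markov's inequality and (1), exceptional pairs have probability at most $e^{-b}$ under both measures. For any other pair, there is no overflow and item 2 holds at $j=0$, because both conditions are determined by the pair. This proves (b).

### B.3 Comparing the Two Processes

Condition on a non-exceptional pair. A *surprise* occurs if some $i\in I\setminus K_j$ is marked in round $j$. For each $i$, the values $p_{j,i}$ over rounds with $i\notin K_j$ sum to at most $1/\Lambda$. By item 3, the $P_s$-probability of $\mathcal G$ together with a surprise is at most $2b/\Lambda$.

Assume $\mathcal G$ and no surprise. For $i\in I\setminus K_j$ and $j'\le j$, the vector $\Delta=m_{j',i}-m_{0,i}$ has norm at most $\varepsilon$. Items 2 and 4, with both signs, give
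$$\Lambda^2|\langle q,\Delta\rangle|\le\Lambda+2/\Lambda+\Lambda^4\varepsilon,\qquad\text{so}\qquad|\langle q,\Delta\rangle|\le3/\Lambda .$$
By item 5, for every $i'\in I$ we also have
$$|\langle m_{j',i},m_{j',i'}\rangle-\langle m_{0,i},m_{0,i'}\rangle|\le2\varepsilon.$$

Define $W_{j'}(K)=L_{j'}(s)/L_{j'}(s|K)$. Every term of $G_{j'}(s)-G_{j'}(s|K_j)$ involves a row in $I\setminus K_j$. Hence, for $j'\le j$,
$$\bigl|\ln W_{j'}(K_j)-G_0(s)+G_0(s|K_j)\bigr|\le\frac{2+3b}\Lambda+b^2\varepsilon\le\frac{4b}\Lambda.\tag{7}$$

Ignoring the probe budget, the density of the simulated history with respect to the true history is
$$\prod_{j=1}^r\frac{W_{j-1}(K_j)}{W_j(K_j)}.$$
The factors depend on $K_j$ only through $K_j\cap I$, which changes at most $b$ times. On each run of rounds where this set is constant, the product telescopes, and by (7) it is at least $e^{-8b/\Lambda}$. The density is thus at least $1-8b(b+1)/\Lambda$.

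The budget is respected on $\mathcal G$. So the total variation distance is at most
$$\frac{1+2b+8b(b+1)}\Lambda\le\frac1b.\qquad∎$$

## C Proof of Theorem 4.2

### C.1 Reductions

It suffices to prove the following for every distribution $\pi$ on datasets: some deterministic shortlist index meets the resource bounds and loses at most $\delta/2$ in $\pi$-average recall. There are finitely many datasets, so the minimax theorem then gives a finite mixture of shortlist indexes that loses at most $\delta$ on each dataset. Given $\pi$, fix the best coins of the original index.

Put $\Gamma=\lceil C_0(P+\ln(ND))/\delta\rceil$ for a large absolute constant $C_0$, and put $b=\Gamma^{10}$. For large $c_0$, the hypothesis of Theorem 4.1 holds. We may assume $N\ge k\Gamma^3$, since otherwise we can read every vector.

Under either metric, rows are ranked by a score $o_i+\langle g,M^\top x_i\rangle$, where $o_i$ is a half-integer of $O(P+\log D)$ bits. Store the offsets $o_i$ in DRAM. Rename $g$ as $q$ and $M^\top x_i$ as $x_i$. The vectors remain distinct and integral, and have norm $2^{O(P+\log D)}$. Ties have probability zero.

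Also store in DRAM a public uniform sample of $n=\lceil N/\Gamma^3\rceil$ rows. Let $\Theta$ be the $k$-th largest sampled score, and call a row *high* if its score is at least $\Theta$. Every true top-$k$ row is high, and
$$\mathbb E\,\#\{\text{high rows}\}=k\,\frac{N+1}{n+1}\le k\Gamma^3.\tag{8}$$

### C.2 Normalizing the Residuals

The dataset may have structure at many scales, so we refine DRAM in $\Gamma$ stages. Each row has a center $\bar x_i$, initially zero, that is determined by the current DRAM string. A row is *finished* if $|x_i-\bar x_i|<1/2$. Rounding its center then recovers it exactly.

Each stage does the following.

1. Record which rows are finished. For every other row, store the least integer power $n_i$ of $1+1/b$ with $n_i\ge|x_i-\bar x_i|$.
2. Put $y_i=(x_i-\bar x_i)/n_i$ for unfinished rows, and $y_i=0$ for finished rows. Apply Theorem 4.1 to these rows and to the original index with its enlarged DRAM. Replace the DRAM string by the resulting code $c$.
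3. *Recenter* an unfinished row at $\bar x_i+n_i\hat y_i$ if this at least halves its residual norm. Record the decision.

The offsets, the sample and all stages together add
$$O\bigl(N(P+\log D)+NDP/\Gamma^3+\Gamma(ND/b+N\log b)\bigr)\le\delta ND$$
bits.

Choose a stage uniformly at random. The shortlist index uses its code $c$, with the centers as they were before step 3. Each row is recentered $O(P+\log D)$ times. So the expected number of true top-$k$ rows recentered at the chosen stage is at most $\delta k/10$.

Call an unfinished row *regular* if $\sigma_i^2:=1-|\hat y_i|^2\ge1/16$. By (5) and (2), an unfinished row that is not regular is recentered, except with probability $2e^{-b}$. It remains to handle finished and regular rows.

### C.3 The Shortlist

Put $\xi_i=y_i-\hat y_i$. A regular row is high exactly when
$$\frac{\langle q,\xi_i\rangle}{\sigma_i}\ \ge\ \frac{\Theta-o_i-\langle q,\bar x_i+n_i\hat y_i\rangle}{n_i\sigma_i}.$$
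The right side is determined by $(c,q)$. Clip it to $[0,\sqrt b/4]$, call the result $\zeta_i$, and put $\varphi_i=e^{-\zeta_i^2/2}$. Let $T=b^{40}tw/D+k$.

**The shortlist consists of the finished high rows and the regular rows with $\varphi_i\ge k/(\Gamma T)$.**

In the analysis, discard the following pairs $(c,q)$:

- those with an unstable cell;
- those exceptional in Theorem 4.1 for some $s=\lambda e_i$, with $\lambda$ an integer in $[0,\sqrt b]$;
- those exceptional in Lemma 3.3 for some regular row.

Their total probability is $O(Nb\,e^{-b})$. Expectations below are restricted to the remaining pairs.

*Size.* Lemma 3.3 gives
$$\varphi_i\le O(\sqrt b)\,P_0(i\text{ is high}\mid c,q)+e^{-b/32},$$
where the last term covers clipping from above. By (8), $\mathbb E\sum_i\varphi_i=O(k\Gamma^8)$. The expected shortlist size is therefore $O(\Gamma^9T)$. Reading nothing when the size exceeds $\Gamma^{11}T$ loses $O(\Gamma^{-2})$ in recall.

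*Missed answers.* Let $p_i$ be the probability, given $(c,q)$, that the simulator probes or outputs $i$ when every probe is answered with zero. Then $\sum_ip_i\le T$.

Under $s=\lambda e_i$, the simulator behaves identically until it probes $i$. By Theorem 4.1(a),
$$P_{\lambda e_i}(\text{the index outputs }i\mid c,q)\le p_i+1/b.$$
Take $\lambda=\lfloor\zeta_i/\sigma_i\rfloor$. When $i$ is high, the pointwise likelihood ratio satisfies
$$\frac{dP_{\lambda e_i}}{dP_0}=e^{\lambda\langle q,y_i\rangle-\lambda^2|y_i|^2/2}\ge e^{\lambda\langle q,\hat y_i\rangle+\lambda\sigma_i\zeta_i-\lambda^2/2}.$$
By Theorem 4.1(b), its conditional mean under $P_0$ given $(c,q)$ is at most $e^{\lambda\langle q,\hat y_i\rangle-\lambda^2|\hat y_i|^2/2+1/b}$. Changing measure gives
$$\begin{aligned}P_0(\text{the index outputs }i,\ i\text{ is high}\mid c,q)&\le e^{-\lambda\sigma_i\zeta_i+\lambda^2\sigma_i^2/2+1/b}\,(p_i+1/b)\\&\le2\varphi_i\,(p_i+1/b).\end{aligned}$$

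Sum over the regular rows outside the shortlist. The expected number of true top-$k$ rows that the original index finds among them is at most
$$2k/\Gamma+\frac2b\,\mathbb E\sum_i\varphi_i=O(k/\Gamma).$$

Re-ranking returns every true top-$k$ row on the shortlist. For large $C_0$, all the losses in recall sum to at most $\delta/2$. Fixing the best sample and stage makes the index deterministic. It reads at most $\Gamma^{11}T\le F(tw/D+k)$ vectors. ∎

## D Proof of Theorem 5.1

### D.1 The Instance

For $n\le\ell$, Newton's identities show that the first $n$ power sums determine a multiset of $n$ elements of $\mathbb F_R$. Hence every $n$-step transition probability, for any $n\ge1$, is at most
$$\ell!\,R^{-\min(n,\ell)}.\tag{9}$$

Weil's bound [23] states that $\bigl|\sum_ae^{2\pi if(a)/R}\bigr|\le(\deg f-1)\sqrt R$ when $0<\deg f<R$. So all nontrivial eigenvalues of the walk have modulus at most $\ell/\sqrt R$. With (9), this shows that $v_n$ is $o(1)$-close to uniform for every $n>\ell$. It also shows that bounded functions of $v_n$ and $v_{n'}$ have covariance $o(1)$, uniformly over $n'>n>\ell$.

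Put $s=\sum_n\lambda_ne_{v_n}$ and $\sigma=\sum_n\lambda_n=O(\ell^4)$. With probability $1-o(1)$, all of the following hold.

- The walk has distinct vertices and no edge $v_n\to v_{n'}$ with $n'\ge n+2$, by (9).
- Distinct data vectors have inner products of magnitude at most $D^{-1/3}$. Thus $\langle q,x_v\rangle=s_v+\langle g,x_v\rangle+o(1)$.
- $|\langle g,x_v\rangle|$ is at most $\ell/4$ on the walk, at most $\sqrt{2\ln R}+\ell/4$ on its out-neighbors, and at most $\sqrt{2\ln N}+\ell/4$ everywhere.

Then $v_{n+1}$ is the best out-neighbor of $v_n$ and improves on it, and $v_h$ is the nearest neighbor.

### D.2 The Upper Bound

*Storage.* For every $\theta'>0$, some set of $2^{\theta'D}$ unit vectors contains, for each unit vector, a point whose inner product with it is at least $\sqrt{1-4^{-\theta'}}-o(1)$ [24]. Choose $\gamma$ slightly above $\beta$, and put $\rho=\sqrt{1-\gamma}$. Choose $\theta'<\theta$ with $4^{-\theta'}<\gamma$.

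Encode each $x_v$ in DRAM by its nearest point $\hat x_v$ in an independently rotated public copy of this set. The pairs $(x_v,\hat x_v)$ are independent. The component of $\hat x_v$ orthogonal to $x_v$ has a uniform direction. So with probability $1-o(1)$, all inner products between different pairs have magnitude at most $D^{-1/3}$.

Also store exactly the at most $2N/R$ vectors within $\ell-1$ steps of $0$. This costs $o(ND)$ bits and lets greedy search reach $v_{\ell-1}$ without reads.

*Plausible continuations.* Call a continuation $z_{j+1},\dots,z_p$ from $v_j$ *plausible* if its vertices are distinct and $\langle q,\hat x_{z_n}\rangle\ge\rho\lambda_n$ for every $n$. All true continuations are plausible with probability $1-o(1)$.

Fix the data, the codes, the walk and a continuation with distinct vertices. Let $J$ be the set of times at which it is off the walk. Then $\sum_J\lambda_n\langle q,\hat x_{z_n}\rangle$ is Gaussian with mean $o(1)$ and variance $\sum_J\lambda_n^2+o(1)$. So the continuation is plausible with probability at most $2\prod_Je^{-\rho^2\lambda_n^2/2}$.

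Each step has at most $R$ choices off the walk and $h+1$ on it. For $p<h$, the expected number of plausible continuations is therefore at most
$$2(R^\gamma+h+1)^{p-j}=O(R^{\gamma(p-j)}).$$
For $p=h$, the expected number ending off the walk is $O(R^{\gamma(h-j)+1}N^{-(1-\gamma)})$. By Markov's inequality, these bounds hold for all $j$ and $p$ up to a factor $N^{o(1)}$, with probability $1-o(1)$.

*Searching.* If $\tau>\beta$, take $\gamma<\tau$ and read every $v$ with $\langle q,\hat x_v\rangle\ge\rho\lambda_h$. These vertices include $v_h$, and there are at most $N^{\gamma+o(1)}$ of them.

Otherwise, choose $\gamma$ and $\tau'<\tau$ with $r\tau'\ge C\gamma-1$. In each of the first $r-1$ rounds, read all vertices on plausible continuations of length $\lfloor\tau'\ell/\gamma\rfloor$, going no further than time $h-1$. Greedy search among the fetched vertices recovers the true continuation.

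In the last round, read only the endpoints of plausible continuations to time $h$. Their number is at most
$$N^{o(1)}\bigl(1+N^{(C-1)\gamma-(r-1)\tau'-(1-\gamma)}\bigr)\le N^{\tau'+o(1)}.$$
This proves (a).

### D.3 Reduction to a Quantizer

Fix the index's coins, and apply Theorem 4.1 with $y_v=x_v$ and $b=\ell^8$. Write $a_v=\mathbb E[x_v\mid c]$. At a cost of $o(1)$ in the probability of outputting $v_h$, we may replace the index by the simulator, and the query by
$$q=g+\sum_n\lambda_na_{v_n}.$$
The simulator makes $N^{\tau+o(1)}$ probes. We need two properties of the code, each holding with probability $1-o(1)$.

*Rate.* We claim that
$$\sum_v|a_v|^2\le(1-\beta+o(1))N.\tag{10}$$
The data matrix $X$ can be coupled to lie within $o(\sqrt N)$ of a uniform point on the sphere of radius $\sqrt N$ in $\mathbb R^{ND}$, with probability $1-o(1)$. A cap of cosine $z\ge0$ has measure at most $(1-z^2)^{(ND-1)/2}$.

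Take a union bound over the at most $2^{(\theta+1/b)ND}$ possible matrices $a=(a_v)$. It gives $\langle a,X\rangle\le(\sqrt{1-\beta}+o(1))\sqrt N|a|$ with probability $1-o(1)$. For all codes outside a set of mass $o(1)$, this also holds with conditional probability $1-o(1)$. Since $|a|^2=\mathbb E[\langle a,X\rangle\mid c]$, we obtain (10).

*Partners.* By Markov's inequality, $\mathbb E[\max_{v\ne v'}|\langle x_v,x_{v'}\rangle|\mid c]\le D^{-1/3}$. By Jensen's inequality, any $D^{1/3}$ of the vectors $a_v$ then have a Gram matrix of operator norm at most $2$.

Call $z$ and $v$ *partners* if $z=v$ or $|\langle a_z,a_v\rangle|>\sigma^{-2}$. The Gram bound implies that each vertex has at most $Q=2\sigma^4+1$ partners.

*Typical walks.* Fix a code with both properties. Let $U_n$ be the set of partners of $v_n$. Put $A_n=|a_{v_n}|^2$ and $d(n,n')=\min(|n-n'|,\ell)$. The following hold with probability $1-o(1)$.

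- **(T1)** For $n\ne n'$, no walk with fewer than $d(n,n')$ steps leads from $U_n$ to $U_{n'}$. In particular, the sets $U_n$ are disjoint.
- **(T2)** For all $\ell\le j<p\le h$, we have $\sum_{j<n\le p}(1-A_n)\ge\beta(p-j)-o(\ell)$.
- **(T3)** $|\langle g,a_{v_n}\rangle|\le\ell$ for all $n$.

For (T1), condition on the earlier vertex. At most $2Q^2\ell R^{d(n,n')-1}$ values of the later vertex violate the condition in either direction, and (9) applies.

For (T2), use (10), the covariance bound of D.1 and Chebyshev's inequality on intervals whose endpoints lie on a fine grid. The summands lie in $[0,1]$, so the bound extends to all intervals. Condition (T3) is a Gaussian tail bound.

### D.4 Predicting Ahead

Define
$$\mathrm{cost}(j,p)=\min\{1-A_h,\ \ \beta(p-j)/\ell,\ \ \beta(h-j)/\ell-A_h\}.$$

**Lemma D.1.** *Fix $\ell\le j<p\le h$ and constants $x\ge0$, $\eta>0$. Let a list of at most $N^x$ vertices be computed from $(c,q,v_0,\dots,v_j)$. For large $\ell$, the probability that (T1)–(T3) hold, the list contains $v_p$, and $\mathrm{cost}(j,p)\ge x+\eta$ is at most $N^{-\eta/3}$.*

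*Proof.* Condition on $v_0,\dots,v_j$, and subtract their contribution from $q$ to obtain $q'$. For an independent random continuation $z$, put $u_z=\sum_{n>j}\lambda_na_{z_n}$ and
$$Z(v)=\mathbb E_z\bigl[e^{\langle q',u_z\rangle-|u_z|^2/2}\,\mathbf 1\{z_p=v\}\bigr].$$
This is the joint density of $(q',v_p)$ with respect to Gaussian measure times counting measure. Hence the probability that $v_p$ is listed and $Z(v_p)\le N^{-x-\eta/2}$ is at most $N^{-\eta/2}$.

By Markov's inequality, it now suffices to prove, for every true walk satisfying (T1) and (T2), that
$$\mathbb E_g[Z(v_p)\,\mathbf 1_{\rm T3}]\le N^{-\mathrm{cost}(j,p)+o(1)}.\tag{11}$$

*Weight of a continuation.* Let $V$ be the set of $n>j$ such that $z$ visits $U_n$. If $z_p=v_p$, then $p\in V$. Put $u=\sum_{n>j}\lambda_na_{v_n}$ and $u_V=\sum_{n\in V}\lambda_na_{v_n}$, so that $q'=g+u$.

The definition of partners gives $\langle u-u_V,u_z\rangle\le1$. Under (T3), $\langle g,u_V\rangle\le\ell\sigma$. Therefore
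$$\begin{aligned}\mathbb E_g\bigl[e^{\langle q',u_z\rangle-|u_z|^2/2}\,\mathbf 1_{\rm T3}\bigr]&\le e^{\ell\sigma+1}\,\mathbb E_g\,e^{\langle g,u_z-u_V\rangle+\langle u_V,u_z\rangle-|u_z|^2/2}\\&=e^{\ell\sigma+1+|u_V|^2/2}.\end{aligned}$$
By (T1), $|u_V|^2\le\sum_V\lambda_n^2A_n+1$. Also $\ell\sigma=o(\ln N)$. So this weight is at most
$$N^{o(1)}R^{\sum_VA_n+\ell A_h\mathbf 1\{h\in V\}}.$$

*Probability of a visit set.* Write $V=\{n_1<\dots<n_m\}$ and $n_0=j$. There are at most $(hQ)^h$ choices for the times and vertices of the first visits. By (T1) and (9), passing from a specified vertex of $U_n$ to a specified vertex of $U_{n'}$ in a specified time has probability at most $\ell!R^{-d(n,n')}$.

The order of first visits defines a spanning path on $V\cup\{j\}$. Since $d$ is a nondecreasing function of distance on the line, the sorted path is a minimum spanning tree. Also $(hQ\,\ell!)^h=N^{o(1)}$. So the visit set equals $V$ with probability at most $N^{o(1)}R^{-\sum_id(n_{i-1},n_i)}$.

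*Summation.* The contribution of $V$ to (11) is at most $N^{o(1)}R^{-\chi}$, where
$$\chi=\sum_{i=1}^m\bigl(d(n_{i-1},n_i)-A_{n_i}\bigr)-\ell A_h\mathbf 1\{h\in V\}.$$
Every term of the sum is nonnegative. If some gap is at least $\ell$, then $\chi\ge\ell(1-A_h)-1$.

Otherwise, (T2) shows that the sum is at least $\beta(n_m-j)-o(\ell)$. Here $n_m\ge p$, and the subtracted term is present only when $n_m=h$.

In every case, $\chi\ge\ell\,\mathrm{cost}(j,p)-o(\ell)$. Summing over at most $2^h=N^{o(1)}$ sets $V$ proves (11). ∎

### D.5 The Lower Bound

Fix the simulator's coins. For each $j\ge\ell$, run it on the actual query, but answer its probes using only $\sum_{n\le j}\lambda_ne_{v_n}$. The probes of this run form a list of size $N^{\tau+o(1)}$, and its output is a list of size at most one. Both are computed from $(c,q,v_0,\dots,v_j)$.

In the true run, put $f_0=\ell$. Let $f_i$ be the larger of $\ell$ and the furthest walk position probed in the first $i$ rounds. If $f_{i-1}=j$, the true run makes the same round-$i$ probes as the truncated run for $j$. If $f_r=j$, the two runs have the same output.

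Fix $\eta>0$, and apply Lemma D.1 to all pairs $(j,p)$. With probability $1-o(1)$:

- whenever $f_i>f_{i-1}$, we have $\mathrm{cost}(f_{i-1},f_i)\le\tau+\eta$;
- if $f_r<h$ and the output is $v_h$, then $\mathrm{cost}(f_r,h)\le\eta$.

Suppose that the output is $v_h$ and that $1-A_h>\tau+\eta$. Put $d_i=\beta(h-f_i)/\ell-A_h$. The first statement gives
$$(d_{i-1})_+\le(d_i)_++\tau+\eta.$$
Also $d_r\le\eta$, trivially if $f_r=h$ and by the second statement otherwise. Hence
$$(C-1)\beta-A_h=d_0\le r\tau+(r+1)\eta .$$
So, apart from probability $o(1)$, success requires
$$A_h\ge\min\{1-\tau,\ (C-1)\beta-r\tau\}-(r+1)\eta .$$

The vertex $v_h$ is nearly uniform, so (10) gives $\mathbb EA_h\le1-\beta+o(1)$. Markov's inequality and $\eta\to0$ give the bound in (b). When $\tau<\tau_r$, both terms of its denominator exceed $1-\beta$. ∎
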